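# Who Is Really Deviating? Folk Theorems for AI Providers with Hidden Common Ownership

Claude

*Autonomous unpublished manuscript*

## Abstract

When a few AI providers guide a large population, they play a repeated meta-game in which only aggregate behavior is observed. The known folk theorem for this game deters one deviating provider at a time. Yet providers that look independent may have a common owner, who can use one of them to cheat and another to divert the blame. We study $\varepsilon$-equilibria that withstand every coalition in an arbitrary family of possible owners. With a mediator that sees only the aggregate, we characterize the sustainable payoffs exactly, and they are the same as when every action is observed. Without a mediator or any communication, public strategies sustain every feasible payoff that meets the same condition with deterministic punishments. The key is a test that assigns blame from the aggregate alone, and under which an honest provider is unlikely to be convicted even if all the others collude.

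Anonymity does have a cost in patience. For a fixed base game and accuracy, and $k$ providers, a horizon of $O(k^2\log k)$ suffices with a mediator and $2^{O(k)}$ suffices without one. We give a four-role example that needs only a constant horizon under perfect monitoring, but needs $\Omega(k^2)$ with a mediator and $2^{\Omega(k)}$ for public strategies without one. For a base game that grows with $k$, the exponential lower bound holds for all unmediated strategies.

## 1 Introduction

Folk theorems rest on the ability to answer a deviation with a suitable punishment. In a population guided by AI systems this is difficult, because behavior is visible and its source is not. Shaki, Hartman, Kraus, and Aumann (2026) introduced a model of such populations. Each *guidance provider* instructs a share of the clients, the clients play many instances of a base game, and the providers observe action frequencies. They showed that a single deviator can be identified from these frequencies, and derived a folk theorem for $\varepsilon$-equilibria.

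Their starting point is that apparently independent clients may be directed by one source. The same is true of providers. Several assistants may run on one foundation model, and several bidding platforms may belong to one firm. An outside observer need not know which.

This possibility undermines their construction in two ways. First, their test clears a provider when the aggregate moves further than that provider could have moved it alone. A provider with a partner can produce exactly this evidence. Second, even a correct identification names only a front. Punishing the front may benefit the other providers of the same owner.

We ask what can be sustained when nobody knows who owns whom, and how patient the providers must be.

**Contributions.** Throughout, the aggregate is observed without noise, an owner maximizes the total payoff of its providers, and equilibrium means $\varepsilon$-equilibrium.

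- **A Folk Theorem Against Hidden Coalitions.** In the original model, with no added devices, we sustain every feasible payoff at which all possible owners of any set of providers can be punished together by deterministic punishments (Theorem 1). This includes everything that pure strategies sustain under perfect monitoring. When each owner has one provider, it gives the theorem of Shaki et al.

- **An Exact Characterization.** With a mediator that sends private recommendations and sees only the aggregate, the same condition with randomized punishments is necessary and sufficient (Theorem 2). It remains necessary under perfect monitoring. If owners have at most $c$ providers, a horizon of order $c^2\log k$ suffices.

- **The Cost of Anonymity.** For a fixed base game and owners of size $\Theta(k)$, the mediated bound is optimal in the worst case up to its logarithm, and public strategies without a mediator need an exponential horizon. For a growing base game, all unmediated strategies need one (Theorem 3). Secret recommendations can thus shorten the horizon exponentially, although their sender has no better view of what anyone did.

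### 1.1 Related Work

We draw on work on attribution in repeated games, on coalitional equilibria, and on fingerprinting.

Fudenberg, Levine, and Maskin (1994) obtain a folk theorem for finite games when unilateral deviations by different players are statistically distinguishable. When they are not, several suspects must be punished at once. This leads to the *joint rationality* conditions of Renault and Tomala (2004) and Laclau and Tomala (2017). Randomizing over extreme actions to expose a deviator goes back to Legros and Matthews (1993), and Rahman and Obara (2010) use secret recommendations for the same purpose. Alon et al. (2024) identify a single deviator when individual actions are observed. These results concern one deviator. Ours assign blame from a sum, against any number of coordinated deviators.

Coalitional deviations in repeated games were studied by Aumann (1959), Rubinstein (1980), and Ali and Liu (2019). Our equilibrium notion is a transferable-utility version of the resilience of Abraham et al. (2006). Our rationality condition is an approachability condition (Blackwell 1956), like those of Laclau and Tomala and of Hörner, Lovo, and Tomala (2011). We enforce it with multiplicative weights (Freund and Schapire 1999). That step is standard. The new step is to show that the aggregate reveals enough to carry it out.

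The mediator's test adapts fingerprinting codes (Boneh and Shaw 1998). We take the arcsine bias and the score from Tardos (2008), and their sequential use from Steinke and Ullman (2015). The quadratic lower bound uses the idea that stable answers prevent overfitting in adaptive data analysis (Dwork et al. 2015), through the leave-one-out information argument of Feldman and Steinke (2018). Pai, Roth, and Ullman (2014) and Sugaya and Wolitzky (2026) derive limits on cooperation from noise in the monitoring. In our lower bounds the monitoring has no noise.

## 2 Model

We use the model of Shaki et al. (2026) and add ownership.

**Base Game and Providers.** The base game has roles $1,\dots,m$, finite action sets $A_i$, and utilities with $|u_i|\le1$. A *cell* is a pair $(i,\alpha)$ with $\alpha\in A_i$. Let $\mathcal E$ be the set of cells whose role has at least two actions, and assume $d:=|\mathcal E|>0$.

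There is a set $L$ of $k$ providers, each with some clients. Provider $j$ guides a commonly known share $p_i^j$ of role $i$, and $\sum_jp_i^j=1$. For $S\subseteq L$, a superscript $S$ denotes the sum over $j\in S$.

**Meta-Actions and Utilities.** Instructions matter only through the mass that they place on each cell. The providers in $S$ can jointly produce exactly the mass vectors in
$$X_S:=\Big\{x\ge0:\ \sum_{\alpha\in A_i}x_{i,\alpha}=p_i^S\text{ for every }i\Big\}.$$
A *meta-action* of $j$ is a vector $x^j\in X_{\{j\}}$. The *aggregate* $y=x^L$ is a mixed profile of the base game. Put $F_{i,\alpha}(y):=u_i(\alpha,y_{-i})$. A provider's utility is the total utility of its clients, so a set $T$ of providers receives
$$U_T(x)=\langle x^T,F(y)\rangle .$$
A vector $v\in\mathbb R^L$ is *feasible* if it lies in the convex hull of the vectors $U(x):=(U_j(x))_{j\in L}$. We write $v_T=\sum_{j\in T}v_j$.

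**Repeated Interaction.** Payoffs are discounted by $\delta$ and normalized by $1-\delta$. We call $1/(1-\delta)$ the *horizon*. The aggregate becomes public after each period. A strategy maps the past aggregates and the provider's own past choices to a distribution over meta-actions, and providers randomize independently. A strategy is *public* if it uses only the past aggregates.

A *mediator*, when present, observes the aggregates, sends private recommendations, and makes announcements. It cannot enforce its recommendations. As a benchmark we also consider *perfect monitoring*, in which every $x^j$ is observed.

**Hidden Owners.** Let $\mathcal T$ be any nonempty family of nonempty subsets of $L$, the *possible owners*. Let $c$ be the largest size of a member. An owner sees everything that its providers see and controls all their choices.

**Definition 1 (Sustainability).** A strategy profile *$\varepsilon$-sustains* $v$ if

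1. its payoff vector is within $\varepsilon$ of $v$ in the $\ell_1$ norm, and
2. no $T\in\mathcal T$ can raise its total payoff by more than $\varepsilon$ through a joint deviation.

The vector $v$ is *sustainable* if, for every $\varepsilon>0$, it is $\varepsilon$-sustained at all sufficiently long horizons.

Such a profile is an $\varepsilon$-equilibrium among the true owners for every partition of $L$ into members of $\mathcal T$. Nobody needs to know the partition.

## 3 Punishing an Unknown Owner

Suppose that the providers in $S$ have been caught deviating. Their owner is some member of $\mathcal T_S:=\{T\in\mathcal T:S\subseteq T\}$. A *plan* $a=(a^j)_{j\notin S}$ assigns meta-actions to everyone else. If the plan is followed and $S$ plays $z\in X_S$, the surplus of owner $T$ over its target is
$$g_T(z,a):=\big\langle z+a^{T\setminus S},\,F(z+a^{L\setminus S})\big\rangle-v_T .$$

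**Definition 2 (Rationality).** A vector $v$ is *$\mathcal T$-rational* if, for every nonempty $S$ with $\mathcal T_S\ne\emptyset$ and every $\lambda\in\Delta(\mathcal T_S)$, some distribution $\mu$ over plans satisfies
$$\mathbb E_{a\sim\mu}\sum_{T\in\mathcal T_S}\lambda(T)\,g_T(z,a)\le0\qquad\text{for all }z\in X_S. \tag{1}$$
It is *strongly $\mathcal T$-rational* if $\mu$ can always be taken to be a point mass.

When $\mathcal T$ consists of the singletons, strong rationality is the individual rationality of Shaki et al. In general it asks for more than that each owner can be punished.

**Example.** Provider 3 can take one unit of payoff from a referee. The referee can move up to one unit between providers 1 and 2, who have no choices. Let $v=0$ and $\mathcal T=\{\{1,3\},\{2,3\}\}$. Either owner can be held to $0$ by moving a unit away from its other provider. But when 3 takes the unit, the payoffs of the two possible owners sum to $2$, whatever the referee does. Knowing the deviator is of no help, and (1) fails for $S=\{3\}$.

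**Proposition 1.** *A sustainable vector is feasible and $\mathcal T$-rational. This holds even with perfect monitoring, a mediator, and arbitrary communication. A vector that is sustainable in pure strategies under perfect monitoring, without a mediator, is also strongly $\mathcal T$-rational.*

All proofs are in the appendix.

## 4 The Folk Theorems

**Theorem 1 (Without a Mediator).** *For every $\varepsilon>0$ there is $C=C(m,d,\varepsilon)$ such that every feasible and strongly $\mathcal T$-rational vector is $\varepsilon$-sustained by public strategies at every horizon of at least $C^k$.*

**Theorem 2 (With a Mediator).** *With a mediator, a vector is sustainable if and only if it is feasible and $\mathcal T$-rational. Such a vector is $\varepsilon$-sustained at every horizon of at least $C\,c^2\ln(2k)$, where $C$ is polynomial in $m$, $d$, and $1/\varepsilon$.*

Neither theorem needs an interiority assumption or any condition on the shares.

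Suppose that each $u_i$ is a sum of terms that each depend on one role's action. Then $g_T$ is affine in the plan, so $\mu$ can be replaced by its mean and the two forms of rationality coincide. For these games, Theorem 1 and Proposition 1 give an exact characterization without a mediator.

**The Attribution Problem.** A coalition can disturb the aggregate while any honest provider is being tested. Convicted providers can keep adding noise to cover for their partners. If punishments are randomized, a partner can also leak the draw to them. We therefore need tests that are valid for an honest provider regardless of what everyone else does.

**Proof Idea.** An independent random contribution multiplies the generating function of the aggregate by its own generating function. The zeros of that factor survive whatever the others add, so they act as a signature. We give the providers signatures with disjoint sets of zeros. We then show that any shortfall in a cell can be written, up to a small error, as a sum of failed signature checks.

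**Lemma 1 (Dividing the Blame).** *Let $\rho\in(0,1/4]$, let $N\ge1$ be an integer, and let $w_1,\dots,w_k$ be nonnegative integers with sum $W\le N$. Put $M:=N(24/\rho)^N$. There are probabilities $\eta_j\le\rho$ and functions $\varphi_j:\mathbb Z_{\ge0}\to[-M,M]$, with $\varphi_j=0$ when $w_j=0$, such that for all integers $R,Y\ge0$,*
$$(1-\eta_j)\,\varphi_j(R+w_j)+\eta_j\,\varphi_j(R)=0, \tag{2}$$
$$\sum_j\varphi_j(Y)\ \ge\ \frac{(W-k-Y)^+}{N}-3\rho. \tag{3}$$

By (2), a provider that withholds its contribution with probability $\eta_j$ receives zero expected blame, whatever the others contribute. By (3), if the total is too low then somebody receives blame.

**Construction.** Both theorems use the same framework. Fix $\rho\in(0,1/4]$. Play is divided into blocks of $n$ periods, and all records are erased between blocks.

Each provider has a *score* that starts at zero. In each period, the score of an unconvicted provider $j$ changes by an amount $\phi_j$. When the score reaches a threshold $Z$, it is frozen and $j$ is *convicted* for the rest of the block. A convicted provider is prescribed an arbitrary fixed meta-action. Let $S_t$ be the set convicted before period $t$.

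In each period we compute a *residual* $r_t$, which is the aggregate minus the intended contribution of the unconvicted providers. Its entries in role $i$ sum to $p_i^{S_t}$, so it belongs to $X_{S_t}$ unless an entry is negative. Its *shortfall* is
$$\operatorname{sh}(r_t):=\sum_{e\in\mathcal E}(r_{t,e})^-,$$
where $\xi^-=\max(-\xi,0)$. Let $z_t\in X_{S_t}$ be obtained by setting the negative entries to zero and rescaling each role to its original sum. Then $\|z_t-r_t\|_1\le2\operatorname{sh}(r_t)$.

The plan $a_t$ is chosen as follows. Put $\Lambda:=c\ln(2k)$ and $\beta:=\sqrt{\Lambda/(2n)}/m$.

1. While $S_t=\emptyset$, follow a fixed sequence of profiles whose payoffs average to nearly $v$ (Lemma 3). Put $G_t:=0$.
2. If $S_t\neq\emptyset$ and $\mathcal T_{S_t}\ne\emptyset$, define weights on $\mathcal T_{S_t}$ by
$$\lambda_t(T)\propto\exp\Big(\beta\sum_{s<t:\,S_s\ne\emptyset}g_T(z_s,a_s)\Big).$$
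Put $G_t:=\sum_T\lambda_t(T)g_T$, and draw $a_t$ from a distribution that satisfies (1) for $(S_t,\lambda_t)$. For Theorem 1 this is a point mass. The set of such distributions is compact and has a closed graph in $\lambda_t$, so the choice can be made measurably.
3. Otherwise use any fixed plan, and put $G_t:=0$.

In all cases, $\mathbb E_{a_t}G_t(z,a_t)\le0$ for every fixed $z$. It remains to define the scores. We drop the index $t$.

**Scores Without a Mediator.** Put $N:=\lceil k/\rho\rceil$. For each $e\in\mathcal E$, apply Lemma 1 with $w_{j,e}=\lfloor Na^j_e\rfloor$ for $j\notin S$ and $w_{j,e}=0$ for $j\in S$. This gives $\eta_{j,e}$ and $\varphi_{j,e}$.

Each $j\notin S$ starts from $a^j$. Independently for each $e$, with probability $\eta_{j,e}$, it moves mass $w_{j,e}/N$ from $e$ to the cyclically next action of the same role. Set
$$r:=y-a^{L\setminus S},\qquad \phi_j:=\sum_{e\in\mathcal E}\varphi_{j,e}(\lfloor Ny_e\rfloor),$$
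$$n:=\lceil2(kdM/\rho)^2\ln(k/\rho)\rceil,\qquad Z:=\rho n/k .$$
The plans, residuals, and scores are functions of the past aggregates, so these strategies are public.

**Scores With a Mediator.** For each $j$ and $e\in\mathcal E$, fix a *decoy* $o^{j,e}\in X_{\{j\}}$ that has no mass on $e$. Put $\tau:=\rho/c$ and $\vartheta_0:=\arcsin\sqrt\tau$. The mediator secretly and independently draws the plan $a$, a uniform cell $e\in\mathcal E$, and a bias $q$. With probability $1-\rho$ the bias is $0$. Otherwise $q=\sin^2\vartheta$, with $\vartheta$ uniform on $[\vartheta_0,\pi/2-\vartheta_0]$.

For each $j\notin S$, the mediator draws an independent bit $B_j$ with mean $q$. It recommends $b^j=a^j$ if $B_j=0$, and $b^j=o^{j,e}$ if $B_j=1$. Unconvicted providers are prescribed to obey. After the period, the mediator announces its draws and sets
$$r:=y-b^{L\setminus S},\qquad \ell:=G(z,a)+4md\,(r_e)^-,\qquad \phi_j:=\ell\,\frac{q-B_j}{\sqrt{q(1-q)}},$$
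with $\phi_j:=0$ when $q=0$. Note that $|\ell|\le H:=6md$. Take
$$n:=\lceil3c^2H^2\rho^{-4}\ln(k/\rho)\rceil,\qquad Z:=\rho^2n/c .$$

The quantity $\ell$ measures both disobedience and the use of a leaked plan. A coalition that receives only decoys cannot make its mean positive. So if its mean is positive when the coalition receives the true plan, then $\ell$ must be correlated with the bits of the coalition's members. The scores detect this correlation.

## 5 The Cost of Anonymity

**Theorem 3.** *Let $\varepsilon_0=1/500$. There is $\gamma>0$ such that, for every sufficiently large odd $k$, there are two instances with $k$ providers and the following properties. In each, the target $v$ is feasible and strongly $\mathcal T$-rational. Under perfect monitoring it is $\varepsilon$-sustained at horizon $O(1/\varepsilon)$, uniformly in $k$ and for every $\varepsilon>0$. Under aggregate monitoring:*

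*(a) The first instance has a four-role base game that does not depend on $k$. To $\varepsilon_0$-sustain $v$ with a mediator requires a horizon of at least $\gamma k^2$, even if arbitrary communication is allowed. To do so with public strategies and no mediator requires a horizon of at least $\exp(\gamma k)$.*

*(b) The second instance has $O(k)$ roles, each with at most two actions. Without a mediator or communication, every profile that $\varepsilon_0$-sustains $v$, public or not, requires a horizon of at least $\exp(\gamma k)$.*

In the second instance, Theorem 2 gives a horizon polynomial in $k$.

**Two Camps.** The first instance has a referee, provider $0$, and two camps $L_1,L_2$ of $h$ providers each. For readability we use payoffs in $[-2,2]$. Halving them restores the normalization. The roles are as follows.

- A *worker* may grab or abstain, and receives $2$ for grabbing. Each camp member guides a share $1/(2h)$ of the workers.
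- A *judge* chooses a sign $\pm1$ and loses what the worker grabs. The referee guides all judges.
- There are two *residents*, with one action each. Resident 1 receives the judge's sign and resident 2 its negative. The members of camp $b$ guide equal shares of resident role $b$.

Let $x_j\in[0,1]$ be the fraction of $j$'s workers who grab, and let $\theta\in[-1,1]$ be the mean sign. Then $U_j=(x_j+\theta)/h$ in camp 1, and $U_j=(x_j-\theta)/h$ in camp 2. The target $v$ is the payoff of $x_j=1/4$ for all $j$ and $\theta=0$.

The possible owners are $\{0\}$ and the members of
$$\mathcal T^b:=\{T\subseteq L_1\cup L_2:\ |T\triangle L_b|\le h/10\},\qquad b=1,2 .$$
Thus ownership is known up to a small error.

**Fines.** The second instance has a referee $0$ and providers $1,\dots,h$. Each $j\ge1$ guides a share $1/h$ of the workers, who now receive $1$ for grabbing. It also guides all of a one-action role, resident $j$. The referee guides $h$ judge roles. Judge $j$ can fine resident $j$ one unit, which is then divided equally among all $h$ residents. Judge 1 loses what the worker grabs, and the other judges receive $0$.

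If $\theta_j$ is the frequency of fine $j$ and $\bar\theta$ is the average of these frequencies, then $U_j=x_j/h+\bar\theta-\theta_j$. The target is $v=0$. The possible owners are $\{0\}$ and all nonempty proper subsets of $\{1,\dots,h\}$.

**Proof Idea.** An owner grabs an extra amount only when its rivals would also have had room to grab it. As long as it judges this correctly, nobody can tell who is cheating. Against independent randomization, it errs with exponentially small probability.

A mediator can secretly use up one camp's room. But an owner with a few providers in the other camp can estimate that room from their recommendations. By randomizing its response, it keeps those providers hidden for order $k^2$ periods.

## 6 Discussion and Future Work

With a mediator, the ownership structure determines what can be sustained, and anonymity affects only the patience required. The set of $\mathcal T$-rational feasible vectors can be empty, as a core can. In that case some owner has a profitable deviation under any monitoring technology.

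**Randomized Punishments.** For general base games we do not characterize the unmediated sustainable set. It lies between the feasible strongly rational vectors and the feasible rational ones.

**Private Strategies.** Our exponential bound for a fixed base game concerns public strategies. Providers might use the aggregate itself to establish shared secrets, and so imitate a mediator. Whether this can reduce the horizon to a polynomial in every fixed base game is open.

**Exact Equilibria.** Like the theorem of Shaki et al., our results concern $\varepsilon$-equilibria. Exact resilience would require the random tests to be optimal for every possible owner at once.

## Appendix: Omitted Proofs

In A.2–A.4, $O(\cdot)$ hides factors polynomial in $m$ and $d$ only. We use three elementary bounds:
$$|U_T|\le m,\qquad \|F(y)\|_\infty\le1,\qquad \|F(y)-F(y')\|_\infty\le\|y-y'\|_1 .$$

We also use two inequalities for an $n$-step martingale that starts at $0$ and has increments bounded by $K$ in absolute value. By Azuma's inequality, it ever reaches $Z$ with probability at most $\exp(-Z^2/(2nK^2))$. If each increment has conditional variance at most $H^2$, Freedman's (1975) inequality bounds this probability by $\exp(-Z^2/(2nH^2+2KZ/3))$.

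### A.1 Necessity

**Proof of Proposition 1.** The feasible set is compact and convex, and it contains every discounted payoff vector. Hence a sustainable $v$ is feasible.

Suppose that (1) fails for $(S,\lambda)$, and put $G=\sum_T\lambda(T)g_T$. This function is continuous on a product of compact sets. By the minimax theorem, there are $\gamma>0$ and a distribution on $X_S$ under which $\mathbb E_zG(z,a)\ge\gamma$ for every plan $a$.

Let $S$ play a fresh draw from this distribution in every period, while everyone else follows the profile. Every $T\in\mathcal T_S$ can carry out this deviation, and the resulting law of play is the same for all of them. The $\lambda$-average of their surpluses is at least $\gamma$. So some $T$ obtains at least $v_T+\gamma$, and $v$ is not $\varepsilon$-sustained for any $\varepsilon<\gamma/2$.

If strong rationality fails, compactness gives $(S,\lambda)$ with $\min_a\max_zG(z,a)=\gamma>0$. Against pure strategies under perfect monitoring, $S$ knows the others' next meta-actions and can choose a maximizing $z$. The same argument applies. ∎

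### A.2 From Attribution to Equilibrium

**Lemma 2.** *Let $S\subseteq T$, let $a$ be a plan, and let $x$ be a profile with aggregate $y$. Put $r=y-a^{L\setminus S}$, and let $z\in X_S$ be obtained from $r$ as in the construction. Then*
$$U_T(x)-v_T\le g_T(z,a)+4m\operatorname{sh}(r)+\|x^{L\setminus T}-a^{L\setminus T}\|_1 .$$

*Proof.* We have
$$x^T-(z+a^{T\setminus S})=(r-z)+(a^{L\setminus T}-x^{L\setminus T}),\qquad y-(z+a^{L\setminus S})=r-z .$$
Changing the first argument of the inner product costs at most the norm of the first difference. Changing the argument of $F$ costs at most $m\|r-z\|_1$. Finally, $(1+m)\|r-z\|_1\le4m\operatorname{sh}(r)$. ∎

**Lemma 3.** *For feasible $v$ there are profiles $\bar a_1,\bar a_2,\dots$ such that, for every $s$,*
$$\Big\|\sum_{t\le s}(U(\bar a_t)-v)\Big\|_1\le2m\sqrt s .$$

*Proof.* Put $\pi_j=\sum_ip_i^j$, so that $\sum_j\pi_j=m$ and $|U_j-v_j|\le2\pi_j$. Use the inner product $\sum_j\xi_j\xi'_j/\pi_j$ on $\mathbb R^L$. Each vector $U(a)-v$ has squared norm at most $4m$.

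By feasibility, we can choose $\bar a_t$ so that $U(\bar a_t)-v$ has nonpositive inner product with the preceding partial sum. The $s$-th partial sum then has squared norm at most $4ms$. By Cauchy–Schwarz, the $\ell_1$ norm is at most $\sqrt m$ times this norm. ∎

**Lemma 4.** *Along every play of a block, if $T\in\mathcal T$ and $S_s\subseteq T$, then*
$$\sum_{t\le s}g_T(z_t,a_t)\le\sum_{t\le s}G_t(z_t,a_t)+6m\sqrt{n\Lambda}.$$

*Proof.* The periods with $S_t=\emptyset$ form an initial segment. By Lemma 3, they contribute at most $2m\sqrt n$ to the left side.

For the later periods, consider the sum of the unnormalized weights over $\mathcal T_{S_t}$. It starts at no more than $k^c\le\exp(\Lambda)$. Since $|g_T|\le2m$, Hoeffding's lemma shows that an update multiplies it by at most $\exp(\beta G_t(z_t,a_t)+2\beta^2m^2)$. Convictions only delete terms, and the term of $T$ is present through period $s$. Taking logarithms bounds the excess over these periods by
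$$\Lambda/\beta+2\beta m^2n=2\sqrt2\,m\sqrt{n\Lambda}.$$
The two bounds sum to at most $6m\sqrt{n\Lambda}$, because $\Lambda\ge\ln2$. ∎

Both constructions have $n\ge\Lambda/\rho^2$. The error terms in Lemmas 3 and 4 are therefore $O(\rho)n$.

**Lemma 5.** *Suppose that in one block:*

*(i) every $T\in\mathcal T$ has $\mathbb E\sum_t(U_T-v_T)\le O(\rho)n$ under every deviation, and*

*(ii) without deviations, $\|\mathbb E\sum_t(U-v)\|_1\le O(\rho)n$.*

*Then the profile $O(\rho)$-sustains $v$ at every horizon of at least $n/\rho$.*

*Proof.* Records are erased between blocks, so (i) and (ii) hold conditionally on any history at the start of a block. Within a block, the normalized discount weights differ from the uniform weights by at most $2(1-\delta^n)\le2\rho$ in $\ell_1$. Averaging over blocks, the prescribed payoff vector is within $O(\rho)$ of $v$, and a deviating owner obtains at most $v_T+O(\rho)$. ∎

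For each theorem it now suffices to verify (i) and (ii), and then take $\rho=\varepsilon/\operatorname{poly}(m,d)$.

### A.3 The Folk Theorem Without a Mediator

**Proof of Lemma 1.** Set $\eta_j=0$ and $\varphi_j=0$ when $w_j=0$. If $W=0$, we are done. Otherwise number the remaining indices $1,\dots,\kappa$, so that $\kappa\le\min(k,W)$. Put
$$\rho_j=\frac\rho2\Big(1+\frac j\kappa\Big),\qquad \omega_j=\rho_j^{w_j},\qquad \eta_j=\frac{\omega_j}{1+\omega_j},\qquad \Pi(\zeta)=\prod_{j=1}^\kappa(\zeta^{w_j}+\omega_j).$$
The roots of the $j$-th factor are simple and have modulus $\rho_j$. Hence $\Pi$ has $W$ distinct roots, all in the unit disk.

*Step 1: approximating the shortfall.* Work with bounded sequences on $\mathbb Z_{\ge0}$ and the supremum norm. Let $(Df)(Y)=f(Y+1)$. Let $V$ be the right shift that inserts a zero, so that $DV=I$. Then
$$(D^{w_j}+\omega_jI)V^{w_j}=I+\omega_jV^{w_j}.$$
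Consequently
$$\Gamma:=\prod_jV^{w_j}(I+\omega_jV^{w_j})^{-1}$$
is a right inverse of $\Pi(D)$. The Neumann series gives $\|\Gamma\|\le(1-\rho)^{-k}$.

Let $\psi(Y)=(W-k-Y)^+/N$, which lies in $[0,1]$. Expanding the product,
$$\Pi(D)\psi=\sum_{J\subseteq\{1,\dots,\kappa\}}\Big(\prod_{j\in J}\omega_j\Big)D^{\,W-\sum_{j\in J}w_j}\,\psi .$$
A term vanishes unless $\sum_{j\in J}w_j>k$, in which case its coefficient is at most $\rho^k$. So $\|\Pi(D)\psi\|\le(2\rho)^k$. The sequence $f:=\psi-\Gamma\,\Pi(D)\psi$ therefore satisfies
$$\Pi(D)f=0,\qquad \|f-\psi\|\le\Big(\frac{2\rho}{1-\rho}\Big)^k\le3\rho,\qquad\|f\|\le2 .$$

*Step 2: dividing it among the providers.* Since $\Pi(D)f=0$, we can write $f(Y)=\sum_\zeta c_\zeta\zeta^Y$, summing over the roots of $\Pi$. Let $\varphi_j(Y)$ be the real part of the sum over the roots of the $j$-th factor. These roots satisfy $\zeta^{w_j}+\omega_j=0$, which gives (2). Also $\sum_j\varphi_j=f\ge\psi-3\rho$, which gives (3).

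*Step 3: bounding the pieces.* Let $\zeta$ be a root of the $j$-th factor, and put $\Pi_\zeta(\xi)=\Pi(\xi)/(\xi-\zeta)$. Then $(\Pi_\zeta(D)f)(0)=c_\zeta\Pi'(\zeta)$. The absolute values of the coefficients of $\Pi_\zeta$ sum to at most $2^{W-1}$, so $|c_\zeta\Pi'(\zeta)|\le2^W$. On the other hand,
$$\begin{aligned}|\Pi'(\zeta)|&\ge\rho_j^{w_j-1}\prod_{l\ne j}\big|\rho_j^{w_l}-\rho_l^{w_l}\big|\ \ge\ \Big(\frac\rho2\Big)^{W-\kappa}\prod_{l\ne j}|\rho_j-\rho_l|\\&=\Big(\frac\rho2\Big)^{W-1}\frac{(j-1)!\,(\kappa-j)!}{\kappa^{\kappa-1}}\ \ge\ \Big(\frac\rho{12}\Big)^W .\end{aligned}$$
The last step uses $(j-1)!(\kappa-j)!\ge(\kappa-1)!/2^{\kappa-1}$ and $(\kappa-1)!\ge(\kappa/3)^{\kappa-1}$. Thus $|c_\zeta|\le(24/\rho)^W$, and $|\varphi_j|\le M$. ∎

**Proof of Theorem 1.** We verify the conditions of Lemma 5.

*Honest providers are rarely convicted.* Suppose that $j$ follows its strategy and is unconvicted. Let $I$ be the indicator that it withdraws mass from $e$. Then
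$$\lfloor Ny_e\rfloor=w_{j,e}(1-I)+R,$$
where $R$ is a nonnegative integer that is independent of $I$ given the past. Indeed, $R$ depends only on the plan, on $j$'s draws for other cells, and on the simultaneous choices of the other providers.

By (2), the score of $j$ is a martingale. Its increments are bounded by $dM$, so Azuma's inequality bounds the probability of conviction by
$$\exp\big(-\rho^2n/(2k^2d^2M^2)\big)\le\rho/k .$$
Whatever the deviators do, with probability at least $1-\rho$ no honest provider is convicted.

*The total shortfall is small.* Put $W_e=\sum_jw_{j,e}$ and $Y_e=\lfloor Ny_e\rfloor$. We have $Na_e^{L\setminus S}\le W_e+k$ and $k/N\le\rho$. By (3),
$$(r_e)^-\le\frac{(W_e+k-Y_e)^+}N\le\sum_{j\notin S}\varphi_{j,e}(Y_e)+5\rho .$$
No score ever exceeds $Z+dM\le2Z$. Summing over cells and periods gives, along every play,
$$\sum_t\operatorname{sh}(r_t)\le2kZ+5d\rho n=O(\rho)n .$$

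*Payoffs.* Each withdrawal has probability at most $\rho$. So in each period, the expected sum of $\|x^j-a^j\|_1$ over the honest unconvicted providers is at most $2m\rho$.

Let $T$ deviate. The plans are deterministic, so $G_t(z_t,a_t)\le0$ in every period. By Lemmas 2 and 4, the periods with $S_t\subseteq T$ contribute $O(\rho)n$ to its expected surplus. The other periods follow a false conviction, and contribute at most $2m\rho n$. This proves (i).

Without deviations, nobody is convicted with probability at least $1-\rho$. While nobody is convicted,
$$\|U(x)-U(\bar a_t)\|_1\le(1+m)\sum_j\|x^j-\bar a_t^j\|_1 .$$
Together with Lemma 3, this proves (ii). Finally, $N\le2k/\rho$, so $n/\rho\le C^k$ for some $C=C(m,d,\varepsilon)$. ∎

### A.4 The Folk Theorem With a Mediator

**Proof of Theorem 2.** Necessity is Proposition 1. For sufficiency, fix a deviating owner $T$, or take $T=\emptyset$ if nobody deviates. Let $I_t$ be the indicator of $S_t\subseteq T$, which is determined before period $t$. When $I_t=1$, all providers outside $T$ obey, so
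$$r=x^T-b^{T\setminus S}. \tag{4}$$

*Honest providers are rarely convicted.* Let $j\notin T$ and $I_t=1$. By (4), $\ell$ is conditionally independent of $B_j$ given $q$ and the past. Hence $I_t\phi_j$ is a martingale difference. Its conditional variance is at most $H^2$, and its absolute value is at most $K:=H\sqrt{c/\rho}$.

We have $KZ\le nH^2$. Freedman's inequality therefore bounds the probability that this martingale reaches $Z$ by
$$\exp\big(-\rho^4n/(3c^2H^2)\big)\le\rho/k .$$
So a false conviction occurs with probability at most $\rho$. When $T=\emptyset$, the plan is played exactly unless $q>0$ or a false conviction has occurred. With Lemma 3, this proves condition (ii) of Lemma 5.

*Gains raise the owner's scores.* Fix a history with $I_t=1$, and put $Q=T\setminus S$. By (4), the conditional law of $\ell$ given the bits $(B_j)_{j\in Q}$ does not depend on $q$. Let $\Phi(q)$ be the mean of $\ell$ when these bits are independent with mean $q$. This is a polynomial on $[0,1]$. Differentiating the product of the Bernoulli probabilities gives
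$$\Phi'(q)=\mathbb E\Big[\ell\sum_{j\in Q}\frac{B_j-q}{q(1-q)}\ \Big|\ q\Big]\qquad(0<q<1).$$
For $q=\sin^2\vartheta$, it follows that
$$\mathbb E\Big[\sum_{j\in Q}\phi_j\ \Big|\ q\Big]=-\frac12\,\frac{d}{d\vartheta}\Phi(\sin^2\vartheta).$$
Averaging over the bias,
$$\mathbb E\sum_{j\in Q}\phi_j=\frac\rho{\pi-4\vartheta_0}\big(\Phi(\tau)-\Phi(1-\tau)\big). \tag{5}$$

At $q=1$, the owner receives only decoys. Then $r$ is independent of $a$, so $\mathbb E\,G(z,a)\le0$. Also $r_e=x^T_e\ge0$. Hence $\Phi(1)\le0$.

At $q=0$, the residual is independent of $e$. Hence
$$\Phi(0)=\mathbb E\big[G(z,a)+4m\operatorname{sh}(r)\ \big|\ q=0\big]. \tag{6}$$

At bias $\tau$, all bits in $Q$ are zero except with probability at most $c\tau=\rho$. So $|\Phi(\tau)-\Phi(0)|\le2H\rho$, and likewise $|\Phi(1-\tau)-\Phi(1)|\le2H\rho$. With (5) and $\Phi(1)\le0$, this gives
$$\Phi(0)\le\frac{\pi-4\vartheta_0}\rho\ \mathbb E\sum_{j\in Q}\phi_j+4H\rho .$$

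Now sum over the periods with $I_t=1$, writing $\Phi_t$ for the polynomial of period $t$. The increments add up to the scores of $T$'s members. Each score is at most $Z+K\le2Z$. Therefore
$$\mathbb E\sum_tI_t\Phi_t(0)\le\frac\pi\rho\,2cZ+4H\rho n=O(\rho)n. \tag{7}$$

*Payoffs.* Suppose that $I_t=1$. If $q_t=0$, Lemma 2 applies and its last term vanishes. If $q_t>0$, we use $U_T-v_T\le g_T(z_t,a_t)+2m$ and $G_t\le2m$. Lemma 4 and (6) then give
$$\mathbb E\sum_tI_t(U_T-v_T)\le(1-\rho)\,\mathbb E\sum_tI_t\Phi_t(0)+4m\rho n+6m\sqrt{n\Lambda}.$$
By (7), this is $O(\rho)n$. The periods with $I_t=0$ add at most $2m\rho n$. This proves (i). The required horizon is $n/\rho=O(c^2\rho^{-5}\ln(k/\rho))$, which has the stated form. ∎

### A.5 The Lower Bounds

We use the payoffs as described in Section 5, and rule out $\varepsilon=1/250$. This implies the claim for $\varepsilon_0=1/500$ after payoffs are halved. Both targets are payoffs of profiles, so both are feasible.

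**Rationality and Perfect Monitoring.** In both instances, the referee's payoff does not depend on its own choices. The target plan therefore handles $S=\{0\}$, and the referee's deviations can be ignored under perfect monitoring.

In the camps instance, $v_T\ge0.225$ for $T\in\mathcal T^1\cup\mathcal T^2$. Let all providers outside $S$ abstain.

- If $|S|\le h/5$, set $\theta=0$. Then $U_T\le1/5$.
- If $|S|>h/5$, then $\mathcal T_S\subseteq\mathcal T^b$ for a single $b$, because a member of $\mathcal T^1$ and a member of $\mathcal T^2$ share at most $h/5$ providers. Set $\theta$ fully against camp $b$. Then
$$U_T\le\frac{|T|-|T\cap L_b|+|T\setminus L_b|}h=\frac{2|T\setminus L_b|}h\le\frac15 .$$

So $v$ is strongly rational. Under perfect monitoring, play the target until a camp member deviates. Then use these plans, with $S$ the set of camp members that have deviated so far. An owner can exceed $v_T$ only at its first deviation and when $|S|$ first exceeds $h/5$. Its gain is at most $5(1-\delta)$.

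In the fines instance, let the providers outside $S$ abstain, and fine exactly the members of $S$. For $T\in\mathcal T_S$ we have $|T|\le h-1$, so
$$U_T\le\frac{|S|}h-|S|\Big(1-\frac{|T|}h\Big)\le0 .$$
So $v$ is strongly rational. Under perfect monitoring, let $S_t$ be the set of providers that grabbed before period $t$, and use this plan. Then $U_T\le(|S_{t+1}|-|S_t|)/h$ in period $t$. The total gain is at most $1-\delta$.

**Shadow Runs.** Fix a profile that $\varepsilon$-sustains $v$. In a *shadow run*, all providers, and the mediator if there is one, execute their prescribed strategies. However, the aggregate shown to them reports total grabbing $\frac1h\sum_jx_j+\xi_t$ in place of $\frac1h\sum_jx_j$, for some $\xi_t\in\{0,1/3\}$. To keep the run defined in all cases, cap the reported total at its largest possible value, and extend the strategies arbitrarily to impossible histories.

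An owner can *reproduce* a period of this run if it can generate $\xi_t$ and has enough abstaining workers to grab that extra amount. It executes its members' strategies internally, sends the messages that they prescribe, and adds the extra grabbing to their choices.

**Lemma 6.** *Consider a list of owners, possibly drawn at random in advance, and an event $\mathcal G$ of the shadow run with probability at least $1-1/400$. Suppose that on $\mathcal G$ each listed owner can reproduce the first $n$ periods. Suppose also that, in each of these periods, the average over the list of $U_T-v_T$ is at least $0.02$ on $\mathcal G$. Then the horizon exceeds $n/6$.*

*Proof.* Otherwise $\delta^n\le\exp(-6)<1/400$, so $\Pr(\mathcal G)(1-\delta^n)\ge0.995$. Let each owner reproduce the shadow run for as long as it can, and couple these deviations with that run. In both instances, the owners that we use have $U_T-v_T\ge-2$ in every period. Their average discounted surplus is therefore at least
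$$0.995\cdot0.02-0.005\cdot2>0.008=2\varepsilon .$$
But Definition 1 bounds each owner's surplus by $2\varepsilon$. ∎

**Proof of Theorem 3(a).** Let $s_b$ be the average of the $x_j$ chosen by the strategies of camp $b$ in the current period of the shadow run. We will define estimates $\hat s_b$, and choose $\xi_t$ so that

- $\xi_t=1/3$ whenever $\max_b\hat s_b\le0.58$, and
- $\xi_t=0$ whenever $\max_b\hat s_b\ge0.63$.

Let $\mathcal G$ be the event that $|\hat s_b-s_b|\le0.03$ for both $b$ and all $t\le n$. On $\mathcal G$, if $\xi_t=1/3$ then both $s_b\le2/3$, so either camp has room for the extra amount. If $\xi_t=0$, then $\max_bs_b\ge0.55$. In both cases,
$$s_1+s_2+2\xi_t\ge0.55. \tag{8}$$

*Public strategies.* Take the owners $L_1$ and $L_2$. Let $\hat s_b$ be the conditional mean of $s_b$ given the past aggregates, and set $\xi_t=1/3$ exactly when $\max_b\hat s_b\le0.6$. Both owners can compute this.

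Their payoffs sum to the left side of (8), and their targets sum to $1/2$. So their average surplus on $\mathcal G$ is at least $0.025$. The $x_j$ are conditionally independent, so Hoeffding's inequality gives $\Pr(\mathcal G^c)\le4n\exp(-0.0018h)$. Lemma 6 applies with $n=\lfloor\exp(0.0018h)/1600\rfloor$.

*With a mediator.* Index each camp by $\{1,\dots,h\}$. Draw independent uniform indices $J=(J_1,\dots,J_\nu)$, where $\nu=\lfloor h/100\rfloor$. Let $R_b$ be the set of members of camp $b$ with these indices. Take the owners $L_1\cup R_2$ and $L_2\cup R_1$.

Let $\hat s_b$ be the average choice of the $\nu$ sampled members of camp $b$, counted with multiplicity. Both owners know both estimates. Let $\chi$ equal $\pi/2$ on $[0,0.58]$, equal $0$ on $[0.63,1]$, and be linear in between. Set $\xi_t=1/3$ with probability $\sin^2\chi(\max_b\hat s_b)$, using a fresh coin.

Since $|R_1|=|R_2|$, the terms involving $\theta$ cancel in the sum of the two owners' payoffs. By (8), this sum is at least $0.55$ on $\mathcal G$. Their targets sum to at most $0.505$, so their average surplus is at least $0.02$. It remains to bound $\Pr(\mathcal G^c)$.

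Let $\omega$ collect all the randomness of the prescribed strategies and the mediator. It is independent of $J$. The pair $(\omega,\xi_{<t})$ determines every $x_j$ in period $t$.

Fix $\omega$, $\xi_{<t}$, and $J_{-i}$. Changing $J_i$ moves $\max_b\hat s_b$ by at most $1/\nu$. So the value of $\chi$ stays in a subinterval of $[0,\pi/2]$ of length at most $\iota:=10\pi/\nu$. Let $q$ be the value of $\sin^2$ on this interval that is closest to $1/2$. The derivative of $\sin^2$ on the interval is at most $2\sqrt{q(1-q)}$. Hence every possible probability $p$ of $\xi_t=1/3$ satisfies $|p-q|\le2\iota\sqrt{q(1-q)}$, and
$$\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q)\big)\le\frac{(p-q)^2}{q(1-q)}\le4\iota^2 .$$
If $q\in\{0,1\}$, then $p=q$ and the divergence is zero.

The reference $q$ does not depend on $J_i$. So the mutual information satisfies $I(J_i;\xi_t\mid\omega,J_{-i},\xi_{<t})\le4\iota^2$. Write $\xi=(\xi_1,\dots,\xi_n)$. The chain rule and the independence of the $J_i$ give
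$$I(J;\omega,\xi)\le\sum_{i=1}^\nu I(J_i;\xi\mid\omega,J_{-i})\le4\iota^2n\nu\le\frac{4000\,n}\nu .$$

The event $\mathcal G$ is determined by $(J,\omega,\xi)$. If $J$ were independent of $(\omega,\xi)$, Hoeffding's inequality would bound the probability of $\mathcal G^c$ by $P_0:=4n\exp(-0.0018\nu)$. The data processing inequality, applied to the indicator of $\mathcal G^c$, yields
$$\Pr(\mathcal G^c)\,\ln(1/P_0)\le I(J;\omega,\xi)+\ln2 .$$
Take $n=\lfloor10^{-10}\nu^2\rfloor$. For large $\nu$ we have $\ln(1/P_0)\ge0.001\nu$, and so
$$\Pr(\mathcal G^c)\le0.0004+O(1/\nu)\le1/400 .$$
Lemma 6 gives a horizon of $\Omega(k^2)$. ∎

**Proof of Theorem 3(b).** Take the $h$ owners $T_j=\{1,\dots,h\}\setminus\{j\}$. Put $s=\frac1h\sum_{l=1}^hx_l$. Let $\hat s$ be the conditional mean of $s$ in the shadow run, given all past aggregates and all past choices of all the strategies. Set $\xi_t=1/3$ exactly when $\hat s\le1/2$.

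Each $T_j$ can compute $\hat s$ while it reproduces the run. It knows its own members' internal choices, reads the referee's choices from the aggregate, and recovers those of $j$ by subtraction.

Given this full history, the $x_l$ are independent, even if the strategies are not public. Let $\mathcal G$ be the event that $|s-\hat s|\le0.1$ for all $t\le n$. Hoeffding's inequality gives $\Pr(\mathcal G^c)\le2n\exp(-0.02h)$.

Assume $h\ge15$ and work on $\mathcal G$. If $\xi_t=1/3$, then $s\le0.6$, so $T_j$ can grab an additional $0.4-1/h\ge1/3$. If $\xi_t=0$, then $s\ge0.4$. In both cases $s+\xi_t\ge1/3$. Moreover,
$$U_{T_j}=s+\xi_t-\frac{x_j}h+\theta_j-\bar\theta .$$
The fines cancel when we average over $j$. The average surplus is thus at least $1/3-1/h>0.02$. Lemma 6 applies with $n=\lfloor\exp(0.02h)/800\rfloor$, which gives a horizon of $\exp(\Omega(k))$. ∎
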